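# Optimal Size–Distortion Trade-offs for Online Sub-Sampling with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic reinforcement learning with general function approximation computes its exploration bonus from a small summary of the replay buffer. Kong et al. (2021) maintain such a summary online. It is a weighted sub-sample of $\widetilde O(d^2)$ points, or $\widetilde O(d^3)$ bits, that preserves the confidence set up to a constant factor, where $d$ bounds the eluder dimension and the log-covering numbers. Linear classes need a factor $d$ less. In this paper, we determine how small a summary can be when it may distort the confidence radius by a factor $\kappa$. For weighted sub-samples the answer is $\widetilde\Theta(d+d^2/\sqrt\kappa)$ points. An online sampler attains this without any covering assumption, and the lower bound holds even offline. For arbitrary summaries the answer is $\widetilde\Theta(d^2+d^3/\kappa)$ bits. Thus the sub-sample of Kong et al. is optimal among all data structures at constant distortion, while at large distortion it pays to store functions as well as points. Furthermore, their regret bound can be achieved with a sub-sample of only $\widetilde O(d)$ points.

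## 1. Introduction

Value-based reinforcement learning (RL) explores by adding a bonus to its estimated $Q$-function. For a general function class $\mathcal F$, the natural bonus is the width of a confidence set defined by the replay buffer. This bonus enters the regression targets of the preceding step, so the analysis takes a union bound over all bonuses that might occur. The description length of the bonus therefore appears in the regret.

Wang et al. (2020) shorten this description by sub-sampling the buffer, and Kong et al. (2021) do so online. The online sampler keeps a point with probability proportional to its sensitivity score times the log-covering number of $\mathcal F$. The scores sum to $\widetilde O(d)$, and the oversampling contributes another factor $d$. The resulting size $\widetilde O(d^2)$ governs their switching cost, and the description length $\widetilde O(d^3)$ governs their confidence radius.

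The oversampling factor comes from a union bound, and there is good reason to suspect it. It is unnecessary for linear classes (Cohen et al., 2016). Offline, it is also unnecessary for every binary class (Brakensiek & Guruswami, 2025). Moreover, a confidence set need not be accurate to be useful: Kong et al. already tolerate a distortion of $10^4$. The question of this paper is *what oversampling buys, and how small a summary can be for a given distortion $\kappa$.*

We answer it up to logarithmic factors, in the worst case over classes of complexity $d$.

| Summary | Previously, for constant $\kappa$ | This paper, for all $\kappa\ge32$ |
|---|---|---|
| Weighted sub-sample (points) | $\Omega(d)$ and $\widetilde O(d^2)$ | $\widetilde\Theta(d+d^2/\sqrt\kappa)$ |
| Any summary (bits) | $\Omega(d^2)$ and $\widetilde O(d^3)$ | $\widetilde\Theta(d^2+d^3/\kappa)$ |

The square root arises because a small sub-sample overestimates some functions and underestimates others, and the two errors multiply. Our sampler controls each error with a separate sensitivity score. A summary that also stores $\widetilde O(d)$ functions pays for only one of the errors.

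The lower bounds share one construction. Perturbing any finite binary class at random by $\pm1/\sqrt d$ reduces its eluder dimension to $O(d)$ plus a constant times the log-cardinalities of the class and its domain. The perturbation is too small to make the class easy to summarize.

Finally, we give two extensions. Our sampler with no oversampling yields the regret bound of Kong et al. with $\widetilde O(d)$ points in each bonus and $\widetilde O(dH)$ policy switches. Also, although online and offline sampling have the same worst case, they can differ quadratically on a single class.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $C$ denotes a sufficiently large absolute constant. Datasets have at most $T\ge3$ points, $\delta$ is a failure probability, and $\beta\ge1$ is a fixed confidence radius. The notation $\widetilde O$ hides factors polylogarithmic in $d$, $T$ and $1/\delta$.

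### 2.1. Function Classes and Complexity Measures

Let $\mathcal X$ be the state-action space. After rescaling, $\mathcal F\subseteq[0,1]^{\mathcal X}$. We work with the squared differences
$$\mathcal G=\{(f_1-f_2)^2: f_1,f_2\in\mathcal F\}.$$
Points $z_1,\dots,z_\ell$ form an *eluder sequence at level $a$* if there are *witnesses* $g_i\in\mathcal G$ with
$$\sum_{j<i}g_i(z_j)\le a<g_i(z_i).$$
Such points are distinct, and every subsequence is again an eluder sequence. The eluder dimension $\dim_E(\mathcal F,\epsilon)$ is the greatest length of an eluder sequence at a level $a\ge\epsilon^2$ (Russo & Van Roy, 2013).

Let $\mathcal N(\mathcal F,\epsilon)$ be the sup-norm covering number, which may be infinite. With $\alpha=T^{-3}/4$, put
$$d_E=\dim_E(\mathcal F,\alpha),\qquad m=\min\{d_E,\log\mathcal N(\mathcal F,\alpha)\},$$
each raised to $1$ if smaller. A finite class has *complexity at most $d$* if $\log|\mathcal F|$, $\log|\mathcal X|$ and its eluder dimension at every scale are at most $d$.

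### 2.2. Confidence Sets and Distortion

For a weighted dataset $\mathcal Z$, let $g(\mathcal Z)$ be the weighted sum of $g$ over $\mathcal Z$. The confidence set, its width, and the sensitivity score are
$$\mathcal B_{\mathcal Z}(\beta)=\{g\in\mathcal G:g(\mathcal Z)\le\beta\},\qquad b_{\mathcal Z,\beta}(z)=\sup_{g\in\mathcal B_{\mathcal Z}(\beta)}\sqrt{g(z)},\qquad \sigma_{\mathcal Z}(z)=\sup_{g\in\mathcal G}\frac{g(z)}{g(\mathcal Z)+\beta}.$$

A *summary* of $\mathcal Z$ is a description of a set $\widehat{\mathcal B}\subseteq\mathcal G$. It has *distortion $\kappa$* if
$$\mathcal B_{\mathcal Z}(\beta)\subseteq\widehat{\mathcal B}\subseteq\mathcal B_{\mathcal Z}(\kappa\beta).\tag{1}$$
It is a *sub-sample* if $\widehat{\mathcal B}=\mathcal B_{\widehat{\mathcal Z}}(\widehat\beta)$ for some nonnegatively weighted subset $\widehat{\mathcal Z}$ of $\mathcal Z$ and some radius $\widehat\beta$.

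Some algorithms use only the confidence set around one function $f_0$. A summary has distortion $\kappa$ *around $f_0$* if (1) holds after restriction to $\{(f-f_0)^2:f\in\mathcal F\}$. Our sub-sampling lower bounds need only this weaker property.

## 3. Size-Optimal Summaries of the Replay Buffer

We describe the two constructions here. Appendix A gives the full algorithms.

### 3.1. Online Sub-Sampling with Two Scores

Let $\mathcal Z_t$ be the first $t$ points and $\widehat{\mathcal Z}_t$ the sub-sample after they have been processed. We keep $z_t$ with probability about $\rho s_t$, where $\rho\ge1$ is the oversampling factor and
$$s_t=\max\{\sigma_{\mathcal Z_{t-1}}(z_t),\ \sigma_{\widehat{\mathcal Z}_{t-1}}(z_t),\ 1/T\}.\tag{2}$$

When $\rho$ is as large as the log-covering number, the two scores agree up to constants. For smaller $\rho$ they have different roles. The first prevents a single point from receiving too much weight, which limits overestimation. The second grows when the sub-sample has underestimated a function that is large at $z_t$, which limits underestimation. Each error is at most a factor $\widetilde O(1+m/\rho)$.

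### 3.2. Envelope Summaries

Our second summary stores $\widetilde O(d_E)$ members of $\mathcal B_{\mathcal Z}(\beta)$. Their sum gives an *envelope* that dominates the whole confidence set pointwise. Any function that exceeds the envelope is rejected outright. The remaining functions are tested on points sampled in proportion to the envelope. All of them have the same small additive estimation error, so the two errors no longer multiply.

### 3.3. Computational Efficiency

The analysis of the sampler is unchanged if the scores in (2) are overestimated by a constant factor. Under the assumptions of Kong et al., their sub-sample can therefore stand in for $\mathcal Z_{t-1}$, and both scores can be computed with their regression oracle. This auxiliary sub-sample affects neither the description of the bonus nor the switching cost. We make no efficiency claim for the envelope summary.

### 3.4. Theoretical Guarantee

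**Theorem 1.** *Let $\kappa\ge32$, and let each $z_t$ depend arbitrarily on the sampler's earlier decisions. With probability at least $1-\delta$, Algorithm 1 has the following properties.*

1. *For every $t$, the set $\mathcal B_{\widehat{\mathcal Z}_t}(\widehat\beta)$ has distortion $\kappa$ for $\mathcal Z_t$.*
2. *It keeps $\widetilde O(d_E+d_E\,m/\sqrt\kappa)$ points.*
3. *The widths satisfy $\sum_t b_{\widehat{\mathcal Z}_{t-1},\widehat\beta}(z_t)^2=\widetilde O(d_E\,\beta\sqrt\kappa)$.*

Since $m\le d_E$, no covering assumption is needed. The size is optimal in each parameter.

**Theorem 2.** *Let $2\le m\le d$ be integers and $\kappa\ge1$. There is a class of complexity $O(d\log d)$, with $\log|\mathcal F|=O(m\log d)$ and a member $f_0$, such that the following holds for every $\beta\ge m$. For some dataset of $O(\kappa\beta d)$ points, every sub-sample with distortion $\kappa$ around $f_0$ has at least*
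$$\max\Big\{d,\ \frac{dm}{26\sqrt\kappa}\Big\}$$
*distinct points.*

The next two theorems concern arbitrary summaries.

**Theorem 3.** *Let $\mathcal F$ be finite and $\kappa\ge8$. Every dataset has a summary with distortion $\kappa$ that consists of $\widetilde O(d_E)$ functions and $\widetilde O(1+d_E\log|\mathcal F|/\kappa)$ points. For a class of complexity at most $d$, it takes $\widetilde O(d^2+d^3/\kappa)$ bits.*

**Theorem 4.** *Let $d\ge2$ and $\kappa\ge1$. There is a class of complexity $O(d)$, with a member $f_0$, such that the following holds for every $\beta\ge d^2$. Suppose that a family $\mathcal M$ contains, for each dataset $\mathcal Z$ of at most $C\kappa\beta d$ points, a function $b$ with*
$$\sup_{f:\ (f-f_0)^2(\mathcal Z)\le\beta}|f(z)-f_0(z)|\ \le\ b(z)\ \le\ \sqrt{2\kappa\beta\,\sigma_{\mathcal Z}(z)}\qquad\text{for all }z.\tag{3}$$
*Then $\log|\mathcal M|=\Omega(d^2+d^3/\kappa)$.*

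The width of any summary with distortion $\kappa$ satisfies (3), so Theorem 3 is optimal. For constant $\kappa$, Theorem 4 shows that the bound $\log|\mathcal M|=\widetilde O(d^3)$ on the bonus class in Lemma 6 of Kong et al. is tight. For $\kappa=d$, a sub-sample may need about $d^{3/2}$ points, whereas an envelope summary stores $\widetilde O(d)$ points and functions.

## 4. Conclusion

We have determined the size–distortion trade-off for sub-samples and for arbitrary summaries, up to logarithmic factors. Our lower bounds concern summaries that must work for every dataset. They are not lower bounds on regret. It remains open whether the working memory of an online sampler can be as small as its output when $\kappa$ is large.

---

**Organization.** Appendix A states the algorithms, and Appendix B discusses earlier work. Appendix C states the two extensions, and Appendix D outlines the proofs. Appendix E proves four lemmas. Appendices F to I prove Theorems 1 to 4, and Appendix J proves the extensions.

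## A. Missing Algorithms

**Algorithm 1: Two-Score Online Sampling.** Set
$$L=Cm\log T+\log(1/\delta),\quad \rho=\max\{1,24L/\sqrt\kappa\},\quad \Lambda=2+8L/\rho,\quad \widehat\beta=(2\Lambda-1)\beta.$$
Start with an empty sub-sample. When $z_t$ arrives:

1. Compute $s_t$ from (2), and put $\omega_t=\max\{1,\lfloor1/(\rho s_t)\rfloor\}$.
2. With probability $1/\omega_t$, add $z_t$ to the sub-sample with weight $\omega_t$.

**Algorithm 2: Envelope Summary.**

1. Start with $e\equiv1/T$. While some $g\in\mathcal B_{\mathcal Z}(\beta)$ exceeds $e$ at some point of $\mathcal X$, store $g$ and replace $e$ by $e+4g$.
2. Let $M$ be the number of stored functions. Put $E=(4M+1)\beta$, $L=\log(4|\mathcal F|^2)$ and $s=\lceil8L(4M+1)/\kappa\rceil$.
3. Make $s$ independent draws. A draw returns each entry $z$ of $\mathcal Z$ with probability $e(z)/E$, and returns nothing otherwise. Give each returned point weight $E/(s\,e(z))$, and call the result $\widehat{\mathcal Z}$.
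4. Output $\widehat{\mathcal B}=\{g\in\mathcal G:\ g\le e\text{ pointwise},\ g(\widehat{\mathcal Z})\le2\beta+\kappa\beta/8\}$.

## B. Related Works and Comparisons

**Bonuses with General Function Approximation.** Wang et al. (2020) introduced sub-sampled bonuses. Agarwal et al. (2023) and Zhao et al. (2024) abstract them as a bonus oracle, whose log-cardinality enters the lower-order terms of the regret. Condition (3) is modelled on that oracle. To our knowledge, the only earlier lower bounds on such summaries in terms of $d$ are those inherited from linear classes.

**Sparsification.** Sensitivity sampling is due to Langberg & Schulman (2010) and Feldman & Langberg (2011). Linear classes have sub-samples of near-linear size offline (Batson et al., 2012), online (Cohen et al., 2016), and on adaptive streams (Goranci et al., 2026). Brakensiek & Guruswami (2025) and Lovett et al. (2026) give near-linear offline bounds for binary classes. Theorem 2 shows that this does not extend to real-valued classes when complexity is measured by the eluder dimension. Khanna et al. (2026) study real-valued $(1\pm\epsilon)$-sparsification through a different parameter.

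**Sketching and Large Distortion.** Woodruff & Yasuda (2022) trade space for distortion in $\ell_p$ subspace problems. Carlson et al. (2019) show by counting that sparsifiers are optimal sketches of graph cuts. Theorem 4 uses the same general counting strategy.

**Comparison with Kong et al. (2021).** Their sampler uses the second score in (2), with $\rho$ of the order of the log-covering number. We add the first score and analyze every $\rho\ge1$. Lemma 1 below is a weighted form of their Lemma 5, whose binning argument goes back to Russo & Van Roy (2013). Lemma 3 builds a sequential cover (Rakhlin et al., 2015); Li et al. (2022) give a related bound for binary classes. The greedy envelope is similar in spirit to a barycentric spanner (Awerbuch & Kleinberg, 2008).

## C. Extensions

### C.1. Reinforcement Learning without Oversampling

Consider an episodic MDP with horizon $H$, $K$ episodes and $T=KH$. Assume, as Kong et al. do, that $r_h+P_hV$ lies in a given class of $[0,H+1]$-valued functions for every $V:\mathcal S\to[0,H]$. Let $\mathcal F$ be this class divided by $H+1$. Suppose $\mathcal X$ is finite, and let $d=\max\{d_E,\log\mathcal N(\mathcal F,\alpha),\log|\mathcal X|\}$.

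**Corollary 1.** *In the value iteration of Kong et al., use Algorithm 1 with $\rho=1$ and the bonus $(H+1)\,b_{\widehat{\mathcal Z},\widehat\beta}$. For a suitable $\beta$, with probability $1-\delta$ the regret is $\widetilde O(d^2\sqrt{H^3T})$, each sub-sample has $\widetilde O(d_E)$ points, and the policy changes $\widetilde O(d_EH)$ times.*

The regret matches theirs, and the other two quantities lose their log-covering factor. Xiong et al. (2024) and Zhao et al. (2024) obtain this switching cost through other update rules. The new feature is the size of the sub-sample.

### C.2. The Cost of Sampling Online

A sampler is *online* if it decides on arrival whether to keep each point.

**Theorem 5.** *Let $\kappa\ge1$ and $d\ge16\kappa$. There is a class of complexity $O(d\log d)$, with a member $f_0$, that has the following properties.*

1. *For every stream, there are weights on $\widetilde O(d)$ of its entries that preserve every $(f-f_0)^2$ up to an absolute constant factor on every prefix.*
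2. *Let $\beta\ge d$. Suppose an online sampler achieves distortion $\kappa$ around $f_0$ with probability at least $1/2$ on each stream of at most $4\beta d$ points. Then on some such stream it keeps at least $d^2/(128\kappa)$ distinct points in expectation.*

For constant $\kappa$, the second bound matches Theorem 1. On this class, the entire oversampling factor is the cost of not knowing the future.

## D. Proof Sketch

**The Sampler.** The two scores bound each random jump of $g(\widehat{\mathcal Z})$ by $1/\rho$ times the smaller of $g(\mathcal Z)+\beta$ and $g(\widehat{\mathcal Z})+\beta$. A martingale inequality then bounds each of these quantities by $O(1+L/\rho)$ times the other.

**The Envelope.** The greedy choices satisfy the eluder condition with the roles of points and functions exchanged. After averaging and reversing their order, they give ordinary eluder sequences.

**The Lower Bounds.** Our hard functions are large on a chosen set and small, but nonzero, elsewhere. Against a sub-sample, we place one set on its heaviest points and another on its longest gaps. Against an arbitrary summary, we encode $\Omega(d/\kappa)$ subspaces of $\mathbb F_2^d$ in the dataset and distinguish them through the bonus.

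## E. Properties of Sensitivity Scores and Eluder Sequences

**Lemma 1.** *Let points $z_t$ have positive integer weights $\omega_t$ of total at most $T^2$, and let $\mathcal Y_t$ be the weighted prefix. Then*
$$\sum_t\min\{1,\omega_t\sigma_{\mathcal Y_{t-1}}(z_t)\}\le\Phi:=Cd_E\log^2T.$$

*Proof.* First take unit weights and fix $\tau\in[T^{-2},1]$. Each point with score above $\tau$ has a function $g_t$ with $g_t(z_t)>\tau(g_t(\mathcal Y_{t-1})+1)$. Group these points by the power of two $a$ for which $g_t(z_t)\in(a,2a]$. There are $O(\log T)$ groups, each with $a\ge\tau/2\ge\alpha^2$.

Within a group, $g_t(\mathcal Y_{t-1})<2a/\tau$. We can therefore place its points, in order, into $\lceil2/\tau\rceil$ bins, always choosing a bin over which $g_t$ sums to at most $a$. Each bin is an eluder sequence. Hence $O(d_E\log T/\tau)$ scores exceed $\tau$. Integrating over $\tau\ge T^{-2}$ gives the bound, since the range $\tau<T^{-2}$ contributes at most $1$.

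For general weights, replace $z_t$ by $\omega_t$ copies. With $\sigma=\sigma_{\mathcal Y_{t-1}}(z_t)$, their scores sum to at least $\omega_t\sigma/(1+\omega_t\sigma)\ge\frac12\min\{1,\omega_t\sigma\}$. □

The next inequality is standard.

**Lemma 2.** *Let $\xi_t\in[0,R]$ be adapted, with conditional means $\mu_t$. With probability at least $1-2e^{-L}$, for every $t$,*
$$\sum_{i\le t}\xi_i\le2\sum_{i\le t}\mu_i+RL,\qquad \sum_{i\le t}\mu_i\le2\sum_{i\le t}\xi_i+2RL.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp(\sum_i(\xi_i-2\mu_i)/R)$ and $\exp(\sum_i(\mu_i/2-\xi_i)/R)$ are supermartingales. Apply Ville's inequality to each. □

A *rule* outputs a number in $[0,1]$ at each time $t$, as a function of $z_1,\dots,z_t$.

**Lemma 3.** *There is a set of $\exp(O(m\log T))$ rules such that, for every stream and every $g\in\mathcal G$, some rule outputs values $\tilde g_t$ with $|\tilde g_t-g(z_t)|\le T^{-3}$ for all $t$.*

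*Proof.* It suffices to approximate each $f\in\mathcal F$ within $\alpha$, and then take squared differences of pairs of rules. An $\alpha$-cover does this with $\mathcal N(\mathcal F,\alpha)$ rules.

For the bound in terms of $d_E$, call time $t$ *new* if some $g\in\mathcal G$ exceeds $\alpha^2$ at $z_t$ but sums to at most $\alpha^2$ over the earlier new times. There are at most $d_E$ new times. A rule is specified by a list of $d_E$ multiples of $\alpha/T$ in $[0,1]$. At time $t$ it outputs $f'(z_t)$ for some $f'\in\mathcal F$ whose values at the new times up to $t$ round down to the listed ones. It outputs $0$ if there is no such $f'$.

Suppose the list records the rounded values of $f$. At a new time the error is at most $\alpha/T$. At any other time, $(f-f')^2$ sums to at most $\alpha^2$ over the earlier new times, so the error is at most $\alpha$. There are at most $(T/\alpha+1)^{d_E}$ lists. □

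The last lemma supplies our hard classes.

**Lemma 4.** *Let $\mathcal H$ be a set of binary functions on a finite set $\mathcal X$. Let $d\ge16$ and $D=\lceil\log(2|\mathcal H||\mathcal X|)\rceil$. There are signs $\zeta_h\in\{\pm1\}^{\mathcal X}$ such that the class consisting of*
$$f_0\equiv\tfrac14\qquad\text{and}\qquad f_h=\tfrac14+\tfrac12\big(h+\zeta_h/\sqrt d\big),\quad h\in\mathcal H,$$
*has eluder dimension $O(d+D)$ at every scale.*

We regard $f_0$ as having the zero function as its binary part. For any choice of signs, direct calculation gives two facts.

- **(P1)** The squared difference of two members lies in $[1/16,9/16]$ where their binary parts differ. It is at most $1/d$ elsewhere.
- **(P2)** The function $g_h:=(f_h-f_0)^2$ equals $1/(4d)$ wherever $h=0$.

*Proof.* For $U\subseteq\mathcal X$, call $h$ *exceptional* if it has a partner $h'\ne h$ whose signs differ from $\zeta_h$ on fewer than $|U|/4$ points of $U$. We first choose signs so that every $U$ with $|U|\ge64D$ has fewer than $96D$ exceptional functions.

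Take independent uniform signs, and put $r=32D$. Suppose some $U$ of size $u\ge64D$ has at least $3r$ exceptional functions, and choose one partner for each. A graph of out-degree one is 3-colorable. So there is a set of $r$ functions whose chosen partners all lie outside that set.

Fix $U$, these $r$ functions and their partners. Conditioned on the partners' signs, the $r$ closeness events are independent. By Hoeffding's inequality, each has probability at most $e^{-u/8}$. The total failure probability is therefore at most
$$\sum_{u\ge64D}|\mathcal X|^u|\mathcal H|^{2r}e^{-ur/8}\le\sum_{u\ge64D}e^{-ur/16}<1.$$

Fix such signs, and take an eluder sequence longer than $64D+4d$. Let $U$ consist of its first $64D+4d$ points. Every later witness sums to less than $1$ over $U$. This excludes each $g_h$, which is at least $1/(4d)$ everywhere. It also excludes $(f_h-f_{h'})^2$ if the signs differ on at least a quarter of $U$, because this function is at least $1/d$ wherever they differ. So all later witnesses are pairs of exceptional functions.

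Consider the later points at which the witness has $h=h'$. Its value there is $1/d$, its smallest possible positive value, so it vanishes on all predecessors. Each such point strictly refines the partition of the exceptional functions by their values so far. There are at most $96D$ such points.

At each remaining point the witness has $h\ne h'$. By (P1), $h$ and $h'$ differ on at most eight predecessors. Place these points into nine bins, always choosing a bin on which $h=h'$. Within a bin, each point strictly refines the partition of the exceptional functions by their binary values. Each bin thus has at most $96D$ points. □

## F. Proof of Theorem 1

Let $I_t$ indicate that $z_t$ is kept. By construction, $\omega_t\le T$ and $1/\omega_t\le2\rho s_t$. If $\omega_t>1$, then $\omega_t\le1/(\rho s_t)$.

**Distortion.** For every rule $\tilde g$ of Lemma 3 and every $R=2^j\beta/\rho$ with $1\le2^j\le8T$, apply Lemma 2 to
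$$\xi_i=\omega_iI_i\,\tilde g_i\cdot\mathbb I\{\omega_i>1,\ \omega_i\tilde g_i\le R\}.$$
Every factor except $I_i$ is determined before $I_i$ is drawn, so the lemma applies to adaptive streams. By the choice of $L$, all these inequalities hold together with probability at least $1-\delta/2$.

Fix $g$ and $t$, and let $\tilde g$ be a rule that approximates $g$. Put
$$X=g(\mathcal Z_t)+\beta,\qquad \widehat X=g(\widehat{\mathcal Z}_t)+\beta,\qquad Y=\min\{X,\widehat X\}.$$
For $i\le t$, definition (2) gives $s_i\ge g(z_i)/Y$ and $s_i\ge1/T$. Hence $\omega_i\tilde g_i\le2Y/\rho$ whenever $\omega_i>1$.

Since $\beta\le Y\le2T\beta$, one of our values of $R$ lies in $[2Y/\rho,4Y/\rho)$. For this $R$, no term with $i\le t$ and $\omega_i>1$ is truncated. Points with $\omega_i=1$ contribute equally to the true and sampled sums. Replacing $\tilde g$ by $g$ changes these sums by at most $T^{-2}$ and $T^{-1}$ respectively, and $\beta\ge1$ absorbs these errors. We obtain
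$$\widehat X\le2X+RL\le\Lambda X,\qquad X\le2\widehat X+2RL\le\Lambda\widehat X.$$

If $g(\mathcal Z_t)\le\beta$, then $\widehat X\le2\Lambda\beta$, which says $g(\widehat{\mathcal Z}_t)\le\widehat\beta$. In turn, $\widehat X\le2\Lambda\beta$ implies $X\le2\Lambda^2\beta$. Finally, $\Lambda\le2+\sqrt\kappa/3\le\sqrt{\kappa/2}$ for $\kappa\ge32$. This proves part 1.

**Size.** Write $\widehat\sigma_t=\sigma_{\widehat{\mathcal Z}_{t-1}}(z_t)$. The variables $I_t\omega_t\widehat\sigma_t$ lie in $[0,1]$ and have conditional means $\widehat\sigma_t$. By Lemma 1 applied to the kept points, they sum to at most $\Phi$. Lemma 2 then gives, with probability at least $1-\delta/4$,
$$\sum_t\widehat\sigma_t\le2\Phi+2\log(8/\delta).\tag{4}$$
Lemma 1 also gives $\sum_t\sigma_{\mathcal Z_{t-1}}(z_t)\le\Phi$, so $\sum_ts_t=\widetilde O(d_E)$. By Lemma 2 again, with probability at least $1-\delta/4$,
$$\sum_tI_t\le4\rho\sum_ts_t+\log(8/\delta)=\widetilde O(\rho\,d_E).$$
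This proves part 2.

**Widths.** We have $b_{\widehat{\mathcal Z}_{t-1},\widehat\beta}(z_t)^2\le(\widehat\beta+\beta)\widehat\sigma_t=2\Lambda\beta\,\widehat\sigma_t$. Part 3 follows from (4). □

## G. Proof of Theorem 2

Put $\Delta=26\sqrt\kappa$. If $\Delta>m$, the claimed bound is $d$. In this case take $f_0=0$ together with the indicators of $d$ single points, and repeat each point $\lfloor\kappa\beta\rfloor+1$ times. If a point is omitted, its indicator enters $\widehat{\mathcal B}$, which violates (1). From now on assume $\Delta\le m$.

**The class.** Let $\mathcal X=[dm]$, and let $\mathcal H$ consist of the indicators of unions of at most $m$ intervals. Then $D=O(m\log d)$. Take the class of Lemma 4 and add the *shrunken* functions
$$f_0+\tfrac{2}{\sqrt\Delta}(f_h-f_0)$$
for those $h$ supported on at most $m$ points.

The shrunken functions, together with $f_0$, form a rescaled subclass and obey the same eluder bound. Now compare a shrunken function with an original $f_{h'}$. Outside at most $m$ points, the former is within $1/(4\sqrt d)$ of $f_0$. The latter is everywhere at least $1/(2\sqrt d)$ from $f_0$. Their squared difference is thus at least $1/(16d)$ at all but $m$ points, and it can be a witness only in the first $16d+m$ positions. Splitting an eluder sequence by the type of witness shows that its length is $O(d+m\log d)$.

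**The dataset.** Let $\mathcal Z$ contain each point $\mu=\lfloor\beta\Delta/(5m)\rfloor$ times. Then $\mu\ge\beta\Delta/(10m)$. Suppose $\widehat{\mathcal Z}$ has at most $s=dm/\Delta$ distinct points, of total weight $W$. Note that $m\le s\le dm/2$.

Let $h_1$ indicate the $m$ heaviest points. They carry weight at least $Wm/s=W\Delta/d$.

At least $dm/2$ points are omitted, and they form at most $s+1\le2s$ intervals. Let $h_2$ indicate the $m$ longest of these intervals, or all of them if there are fewer. Its support has size at least $\frac m{2s}\cdot\frac{dm}2=m\Delta/4$.

Both $g_1=\frac4\Delta g_{h_1}$ and $g_2=g_{h_2}$ are squared differences from $f_0$. By (P1) and (P2),
$$g_1(\mathcal Z)\le\frac{4\mu}\Delta\Big(m+\frac m4\Big)\le\beta,\qquad g_2(\mathcal Z)\ge\frac{\mu m\Delta}{64}\ge\frac{\beta\Delta^2}{640}>\kappa\beta.$$
So $\widehat{\mathcal B}$ must contain $g_1$ and exclude $g_2$. However,
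$$g_1(\widehat{\mathcal Z})\ge\frac4\Delta\cdot\frac1{16}\cdot\frac{W\Delta}d=\frac W{4d}=g_2(\widehat{\mathcal Z}).$$
No radius $\widehat\beta$ achieves both. □

## H. Proof of Theorem 3

**The envelope is short.** Let $g_i$ be the $i$-th function stored by Algorithm 2, and let $z_i$ be a point where it exceeded the envelope. Then
$$g_i(z_i)>\frac1T+4\sum_{j<i}g_j(z_i).$$
Group the indices by the power of two $a$ for which $g_i(z_i)\in(a,2a]$. There are $O(\log T)$ groups, each with $a\ge\alpha^2$.

Consider a group of $\ell$ indices, and restrict all sums to it. Each $i$ satisfies $\sum_{j<i}g_j(z_i)<a/2$. Summing over $i$ gives
$$\sum_j\sum_{i>j}g_j(z_i)<\ell a/2.$$
So at least half of the indices $j$ satisfy $\sum_{i>j}g_j(z_i)\le a<g_j(z_j)$. In reverse order, their points form an eluder sequence. Hence $\ell\le2d_E$ and $M=O(d_E\log T)$.

**The sample is accurate below the envelope.** We have $e(\mathcal Z)\le1+4M\beta\le E$, so the draws are well defined. For $g\le e$, the estimate $g(\widehat{\mathcal Z})$ has mean $g(\mathcal Z)$ and is a sum of $s$ independent terms in $[0,E/s]$. Also $EL/s\le\kappa\beta/8$. By Lemma 2 and a union bound, with probability at least $1/2$, every such $g$ satisfies
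$$g(\widehat{\mathcal Z})\le2g(\mathcal Z)+\kappa\beta/8,\qquad g(\mathcal Z)\le2g(\widehat{\mathcal Z})+\kappa\beta/4.$$

Every member of $\mathcal B_{\mathcal Z}(\beta)$ lies below $e$, so the first inequality puts it in $\widehat{\mathcal B}$. By the second, every member of $\widehat{\mathcal B}$ has $g(\mathcal Z)\le4\beta+\kappa\beta/2\le\kappa\beta$.

The summary consists of $2M$ members of $\mathcal F$ and at most $s$ points, and these determine the weights. It takes $O(M\log|\mathcal F|+s\log|\mathcal X|)$ bits. □

## I. Proof of Theorem 4

By the Gilbert–Varshamov bound, for some $n=O(d)$ there are words $w_x\in\{0,1\}^n$, indexed by $x\in\mathbb F_2^d$, at distance at least $n/4$ from each other and from zero. Fix an absolute constant $c\le1/5000$ with $cn\le d$. Put $k=\lfloor cd/\kappa\rfloor$.

If $k=0$, it suffices to prove $\Omega(d^2)$. Take the linear forms on $\mathbb F_2^d$, viewed as $\{0,1\}$-valued functions, with $f_0=0$. Their eluder sequences are linearly independent, so the class has complexity $O(d)$. For a subspace $V$, repeat each vector of a basis $\lfloor2\kappa\beta\rfloor+1$ times. Then (3) forces $b<1$ on $V$ and $b\ge1$ outside $V$. There are $2^{\Omega(d^2)}$ subspaces. From now on assume $k\ge1$.

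**The class.** The domain consists of *data points* $(i,u,\ell)\in[k]\times\mathbb F_2^d\times[n]$ and *probes* $q_{i,x}$ for $(i,x)\in[k]\times\mathbb F_2^d$. Define
$$h_{i,x}(i,u,\ell)=\langle x,u\rangle\,w_x(\ell),\qquad h_{i,x}(q_{i,x})=1,$$
and let $h_{i,x}$ vanish everywhere else. Lemma 4 turns these functions into a class of complexity $O(d)$.

**The datasets.** Put $r=\lfloor d/2\rfloor$. Greedily choose lists of $r$ vectors in $\mathbb F_2^d$, requiring each new list to have at least half its entries outside the span of each earlier list. One earlier list excludes at most a fraction $2^r2^{-dr/4}$ of all lists. We therefore obtain at least $2^{r(d/4-1)}\ge2^{d^2/15}$ lists.

Choose one of these lists, $U_i$, for each $i\in[k]$. The corresponding dataset contains
$$\mu=\lfloor4d\beta/(krn)\rfloor$$
copies of $(i,u,\ell)$ for each $i$, each entry $u$ of $U_i$, and each $\ell$. Since $\beta\ge d^2$, we have $\mu\ge1$ and hence $\mu\ge2d\beta/(krn)$. This gives at least $2^{kd^2/15}$ choices, each with at most $4d\beta$ points.

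**No bonus serves two choices.** Suppose $\mathcal Z$ and $\mathcal Z'$ use different lists $U_i$ and $U_i'$, with $U_i$ chosen earlier. A uniform $x$ orthogonal to $U_i$ has inner product $1$ with each vector outside its span with probability $1/2$. So some $x$ is orthogonal to $U_i$ and has inner product $1$ with at least $r/4$ entries of $U_i'$. Write $h=h_{i,x}$ and $q=q_{i,x}$.

On $\mathcal Z$ the function $h$ vanishes, so (P2) gives $g_h(\mathcal Z)=\mu krn/(4d)\le\beta$. By (P1) and the left side of (3), a bonus for $\mathcal Z$ has
$$b(q)^2\ge1/16.$$

Now consider $\mathcal Z'$. For each of the $r/4$ entries above, $h$ equals $w_x$ on the corresponding $n$ data points. Every other binary part equals zero or a different codeword there. By (P1), the squared difference of $f_h$ and any other member sums over $\mathcal Z'$ to at least
$$\mu\cdot\frac r4\cdot\frac n4\cdot\frac1{16}\ge\frac{d\beta}{128k}.$$
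Every pair not involving $f_h$ has squared difference at most $1/d$ at $q$. Thus $\sigma_{\mathcal Z'}(q)\le128k/(d\beta)$. By the right side of (3), a bonus for $\mathcal Z'$ has
$$b(q)^2\le256\kappa k/d<1/16.$$
Consequently $\log_2|\mathcal M|\ge kd^2/15=\Omega(d^2+d^3/\kappa)$. □

## J. Proofs of the Extensions

### J.1. Proof of Corollary 1

The proofs of Lemmas 7–10 of Kong et al. establish the following. Suppose that all bonuses lie in a fixed finite family $\mathcal M$, and that the policy is recomputed whenever a bonus changes. Suppose also that each bonus dominates $(H+1)\,b_{\mathcal Z,\beta}$, where $\mathcal Z$ is the buffer at that step and
$$\beta\ge C\big(\log(T/\delta)+\log\mathcal N(\mathcal F,\alpha)+\log|\mathcal M|\big).$$
Then, except with probability $O(\delta)$, the regret is at most $O(H\sqrt{T\log(1/\delta)})$ plus twice the sum of the bonuses at the visited points.

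Run Algorithm 1 at each of the $H$ steps, with failure probability $\delta/H$ and $\sqrt\kappa=24L=\widetilde O(d)$. Then $\rho=1$. By Theorem 1, each sub-sample has $\widetilde O(d_E)$ points, whatever the value of $\beta$. This also bounds the switching cost.

The weights are integers at most $T$, so we may take $\log|\mathcal M|=\widetilde O(d^2)$ and $\beta=\widetilde O(d^2)$. Part 1 of Theorem 1 gives the required domination. By part 3, the squared bonuses at each step sum to $\widetilde O(H^2d^4)$. Cauchy–Schwarz bounds the regret by $\widetilde O(d^2H^2\sqrt K)=\widetilde O(d^2\sqrt{H^3T})$. Rescaling $\delta$ finishes the proof. □

### J.2. Proof of Theorem 5

**The class.** Put $k=\lfloor d/(16\kappa)\rfloor$. Let $\mathcal X$ be the non-root nodes of the complete $k$-ary tree of depth $d$. For a path $\pi\in[k]^d$, let $P_\pi$ be its $d$ non-root nodes. Let $N_\pi$ consist of these nodes and their siblings. For $y\subseteq P_\pi$, let $h_{\pi,y}$ indicate $(\mathcal X\setminus N_\pi)\cup y$. Apply Lemma 4, with $D=O(d\log d)$, and write $g_{\pi,y}$ for $g_{h_{\pi,y}}$.

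**Part 1.** Retain only the $2^i$-th occurrence of each point, with weight $2^i$, for $i=0,1,\dots$. This changes every prefix count by at most a factor of two. It leaves $O(\log T)$ substreams, each with distinct points and a common weight. We treat each separately, with unit weights.

By (P1) and (P2), $g_{\pi,y}$ is within constant factors of $h_{\pi,y}+1/d$. Let $\psi_{\pi,y,t}$ list the values of the latter function on the first $t$ points, followed by zeros. We must preserve the sums $|\psi_{\pi,y,t}|$.

We keep point $i$ independently with probability $p_i$ and weight $1/p_i$, and we write $\widehat\phi$ for the resulting estimate of $|\phi|$. Consider a family of nonnegative vectors $\phi$ with budgets $B_\phi>0$. Let $L$ be its log-cardinality plus $C\log T$. We *protect* the family by requiring
$$p_i\ge\min\{1,16L\max_\phi\phi_i/B_\phi\},$$
and its *cost* is the sum of these lower bounds. By Lemma 2, except with probability $2T^{-C}$, all its members satisfy
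$$\widehat\phi\le2|\phi|+B_\phi/16,\qquad|\phi|\le2\widehat\phi+B_\phi/8.$$
Thus $|\psi|$ is preserved within a factor of three whenever $\psi$ is a sum of protected vectors whose budgets total at most $2|\psi|$.

For each power of two $v$, consider the triples $(\pi,y,t)$ for which the number of the first $t$ points outside $N_\pi$ lies in $[v-1,2v-1)$. If there are any, choose one with the largest $t$ and call its path $\pi^*$. Split each $\psi$ in this group into its parts outside and inside $N_{\pi^*}$.

The outside parts are all supported on the same set of at most $2v-2$ positions, and their entries are at most $2$. They vanish if $v=1$. Otherwise give them budget $v-1\le|\psi|$. Protecting them costs $\widetilde O(D)$.

On $N_{\pi^*}$ we have
$$h_{\pi,y}+\tfrac1d=\mathbb I\{\text{depth}>j\}+\mathbb I_{y\cap P_{\pi^*}}+\big(\tfrac1d+\mathbb I_A\big).$$
Here $j$ is the first position where $\pi$ and $\pi^*$ differ, or $d$ if they agree. The set $A=(y\cap N_{\pi^*})\setminus P_{\pi^*}$ has at most one element. We keep the at most $d$ points of $P_{\pi^*}$ surely, so the middle term is estimated exactly.

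The other two terms give only $\mathrm{poly}(d,T)$ truncated vectors, so their $L$ is $\widetilde O(1)$. Give each nonzero vector its own sum as budget. At the $i$-th point in the support of a depth indicator, the ratio of entry to budget is at most $1/i$, and there are $d$ such indicators. For the last term, at the $i$-th point of $N_{\pi^*}$ the ratio is at most $2d/i$. These vectors therefore cost $\widetilde O(d)$.

There are $O(\log^2T)$ protected families in all, with total cost $\widetilde O(d)$. A union bound and Markov's inequality give an outcome that is accurate and keeps $\widetilde O(d)$ points.

**Part 2.** Choose $\pi$ uniformly. In phase $j\in[d]$, present the $k$ nodes of $N_\pi$ at depth $j$, in their natural order. Repeat each node $\mu=\lfloor4\beta/k\rfloor\ge2\beta/k$ times.

Let $y$ be the set of nodes of $P_\pi$ that the sampler never keeps. By (P2),
$$g_{\pi,\emptyset}(\mathcal Z)=\mu k/4\le\beta,\qquad g_{\pi,y}(\widehat{\mathcal Z})=g_{\pi,\emptyset}(\widehat{\mathcal Z}).$$
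If the distortion is $\kappa$, it follows that $\mu|y|/16\le g_{\pi,y}(\mathcal Z)\le\kappa\beta$. Hence $|y|\le8\kappa k\le d/2$. The expected number of kept nodes of $P_\pi$ is therefore at least $d/4$.

The decisions in phase $j$ depend only on $\pi_1,\dots,\pi_{j-1}$ and the sampler's randomness. Each node kept in that phase thus lies on $\pi$ with conditional probability $1/k$. The expected number of kept nodes is at least $kd/4\ge d^2/(128\kappa)$, and some fixed $\pi$ attains this. □
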